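# Optimal Bounds on the Errors of a Repeated One-Shot Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence bound designed for a fixed sample size is often recomputed after every trial. Its errors at different steps are dependent. We ask how weak this dependence can be when the bound is based on a sum of i.i.d. trials with an arbitrary distribution. If each one-sided error has probability $\alpha\le 1/e$, then all outputs from step $M$ to step $N$ are wrong with probability at least $\alpha(M/N)^{\ln(1/\alpha)}$, up to a logarithmic factor, and the exponent is exact. If the error probabilities $\alpha_n$ are nonincreasing, then the probability of ever being wrong is at most $\sum_n\alpha_n\ln(e/\alpha_n)/n$, and the leading constant is optimal. Neither bound assumes any moments. The second makes such a one-shot estimator into an anytime estimator by changing only its confidence level.

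## 1 Introduction

Suppose that an algorithm reads i.i.d. trials $X_1,X_2,\dots$ and, after each one, applies a fixed-sample method to bound an unknown quantity $\mu$. For many standard methods the $n$th output is wrong exactly when $S_n=X_1+\dots+X_n$ exceeds a threshold. Call this event $A_n$. The method controls each probability $\alpha_n=\Pr[A_n]$, but a user who watches the outputs cares about their joint behavior.

Gavaldà [9] makes two observations about this situation. The first is that a constant error probability leaves room for long runs of wrong outputs. The second is that the dependence between errors lets one beat the union bound. He proves a transfer theorem that turns any fixed-sample tail bound for a finite-variance sum into a bound valid at all times.

Both observations say that errors come in clusters. We ask *how much clustering is forced* by the sole fact that $S_n$ is an i.i.d. sum. That is, given the $\alpha_n$, how unlikely can a long run of errors be, and how likely can it be that some error occurs? The usual boundary crossing methods do not apply, because the trials may have no moments and the quantiles of $S_n$ may be very irregular in $n$.

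Our first result concerns runs. If $\alpha_n\ge\alpha$ for $M\le n\le N$, where $\alpha\le1/e$, then

$$\Pr[A_M\cap\dots\cap A_N]\ \ge\ \frac{\alpha\,(M/N)^{\ln(1/\alpha)}}{2\,(1+\ln(1/\alpha)\ln(N/M))}.$$

The exponent $\ln(1/\alpha)$ is best possible for every such $\alpha$. One consequence is that a bound with error probability $5\%$ at each step is, almost surely, wrong throughout infinitely many intervals $[M,M(\ln M)^{1/3}]$. This holds for every distribution of the trials, and it becomes false if $1/3$ is replaced by $0.34$.

Our second result is a replacement for the union bound. If the $\alpha_n$ are nonincreasing, then

$$\Pr[\exists n: A_n]\ \le\ \sum_{n\ge1}\frac{\alpha_n\ln(e/\alpha_n)}{n}.$$

The right side cannot be multiplied by any constant smaller than 1, even for Bernoulli trials.

Section 2 gives definitions and reviews earlier work. Section 3 proves both bounds for varying error probabilities and then specializes them to a constant one. Section 4 derives an anytime estimator. Section 5 proves optimality, and Section 6 lists what remains open.

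## 2 Estimators and Previous Results

Fix a class of distributions, each with a real parameter $\mu$.

**Definition 1** *A one-shot estimator maps $X_1,\dots,X_n$ and a level $a$ to an interval $[l_n(a),u_n(a)]$ such that $\Pr[l_n(a)>\mu]\le a$ and $\Pr[u_n(a)<\mu]\le a$. An anytime estimator reads $\delta$ and outputs an interval after each trial. It is correct if, with probability at least $1-\delta$, all of its intervals contain $\mu$.*

A *ray* is a set $H\subseteq\mathbb R$ such that $x\in H$ and $y>x$ imply $y\in H$. The empty set and $\mathbb R$ are rays.

**Definition 2** *A one-shot estimator is sum-based if, for each distribution in the class, there is a measurable real function $g$ such that every event $\{l_n(a)>\mu\}$ has the form $\{g(X_1)+\dots+g(X_n)\in H\}$ for a ray $H$, and the same holds, with another $g$, for the events $\{u_n(a)<\mu\}$.*

Remarks:

- Intervals whose endpoints are nondecreasing functions of $S_n$ are sum-based. Examples are the Clopper–Pearson interval and the intervals given by the Hoeffding, Bernstein and Bentkus inequalities with a known variance bound. Order-statistic intervals for a quantile are also sum-based, with $g$ an indicator.
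- In [9] the output is an estimate with a relative margin. For $0<l\le u$, the interval $[l,u]$ corresponds to the estimate $2lu/(l+u)$ with margin $(u-l)/(u+l)$.
- The trials must be identically distributed. With Gaussian trials of rapidly growing variances, the errors are nearly independent.

The closest results we know are the following.

1. For *linear* thresholds, $A_n=\{S_n>nb\}$, Sparre Andersen's theorem gives $\Pr[\text{no error}]=\exp(-\sum_n\alpha_n/n)$ for every distribution ([8, Ch. XII]; see [3] for exchangeable variants). If moreover $\alpha_n=\alpha$ for all $n$, as for Cauchy trials, the first $N$ outputs are all wrong with probability of order $N^{-(1-\alpha)}$.

2. For *square-root* thresholds and Brownian motion, the probability of a run decays polynomially [19]. The exponent is an eigenvalue of the Ornstein–Uhlenbeck process, asymptotic to $\frac14\ln(1/\alpha)$ as $\alpha\to0$. See [10] for random walks and [1] for a survey of such persistence problems.

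3. Suppose the trials have mean 0 and variance $\sigma^2$, and $\Pr[|S_n|>n\,\epsilon(n,a)]\le a$. For $\lambda>1$, Theorem 4 of [9] gives, under a monotonicity condition, the anytime margin
$$\lambda\,\epsilon\big(\lambda n,\ c(\lambda)\,\delta/(\ln n)^\lambda\big)+\sqrt{2\sigma^2/n}.\tag{1}$$

4. Later anytime bounds are sharper, but they start from exponential supermartingales [2, 12] or from a maximal inequality [14], rather than from a fixed-sample bound alone.

5. Without moment assumptions there are series criteria for the almost sure behavior of normalized sums [7, 18].

Thus the sharp results need a special boundary or a special class of trials, while the general results lose constants or concern only limits. We know of no earlier determination of the worst case over all distributions for either of our two questions. For runs, it differs from both the Cauchy and the Gaussian case.

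## 3 Bounds for Runs and Crossings of Partial Sums

### 3.1 Preliminaries

Throughout, $X_1,X_2,\dots$ are arbitrary i.i.d. real random variables, $H_1,H_2,\dots$ are rays, and

$$A_n=\{S_n\in H_n\},\qquad \alpha_n=\Pr[A_n].$$

Let $R(n)$ be the probability that none of $A_1,\dots,A_n$ occurs, with $R(0)=1$. Define

$$h(x)=x\ln(e/x),\qquad h(0)=0.$$

This is an increasing concave bijection of $[0,1]$.

Both proofs read the trials backwards, as in Lindley's recursion [15] and the duality argument of fluctuation theory [8]. Once $X_{m+1},\dots,X_n$ are known, $A_n$ says that $S_m$ lies in a translate of $H_n$. Any two rays are nested, so one of $A_m$ and $A_n$ then implies the other. Apart from this, we use only that $S_n$ is a symmetric function of the trials.

### 3.2 General Bounds

The first theorem says that a run of errors has probability at least about $\alpha_M\prod_{n>M}\alpha_n^{1/n}$.

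**Theorem 3** *Let $1\le M\le N$ be integers. Let $L:[M,N]\to[1,\infty)$ be continuous, with $(L(t)-1)/t$ nonincreasing, and put $I=\int_M^N L(t)\,dt/t$. If $\alpha_n\ge e^{-L(n)}$ for $M\le n\le N$, then*

$$\Pr[A_M\cap\dots\cap A_N]\ \ge\ \frac{e^{-L(M)-I}}{2(1+I)}.$$

The second says that step $n$ need only be charged $h(\alpha_n)/n$, provided that the charges do not increase.

**Theorem 4** *Let $\pi_1\ge\pi_2\ge\dots\ge0$.*

*(1) If $h(\alpha_n)\le n\pi_n$ for all $n\le N$, then $\Pr[\exists n\le N:A_n]\le\sum_{n\le N}\pi_n$.*

*(2) If $h(\alpha_n)\le n\pi_n/(1+n\pi_n)$ for all $n\le N$, then $R(N)\ge\prod_{n\le N}(1+\pi_n)^{-1}$.*

Both parts extend to $N=\infty$ by taking limits. Each theorem rests on one lemma, proved in the Appendix. The first lemma is the known superadditivity of relative entropy, as used by Csiszár [4].

**Lemma 5** *Let $f\in[0,1]$ be a symmetric function of $X_1,\dots,X_n$ with mean $w>0$, and let $V=E[f\mid X_n]$. Then*

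$$E[V\ln(1/V)]\ \ge\ \frac{n-1}{n}\,w\ln(1/w).$$

The second says that a rule which usually stops early can rarely read the whole of a sample lying in a symmetric event. It is modeled on a fact about the one-sided sequential probability ratio test, which follows from the ladder formulas in [17, Ch. VIII]. That test's probability of never stopping under the alternative is at most the Kullback–Leibler divergence times its expected duration under the null.

**Lemma 6** *Let $Y_1,\dots,Y_n$ be i.i.d., let $A$ be an event determined by them and invariant under their permutations, and let $T\in\{1,\dots,n\}$ be a stopping time for them. Then*

$$\Pr[A,\ T=n]\ \le\ h(\Pr[A])\cdot\frac{E[T]}{n}.$$

**Proof of Theorem 3.** We first build a potential function. Put $\beta_n=e^{-L(n)}$ and $\rho(t)=(L(t)-1)/t$. Extend $\rho$ to $(0,\infty)$ by $\rho(t)=\rho(M)$ for $t\le M$ and $\rho(t)=N\rho(N)/t$ for $t\ge N$. Then

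$$x(t)=1/t+\rho(t)$$

is a continuous decreasing bijection of $(0,\infty)$, equal to $L(t)/t$ on $[M,N]$. Let $\tau$ be its inverse, and define

$$\chi(y)=\exp\Big(\int_{x(M)}^{y}\tau(v)\,dv\Big)\quad(y>0),\qquad \chi(0)=\chi(0+).$$

The function $\chi$ is increasing, and we claim that it is convex. Both $s(y)=1/\tau(y)$ and $y-s(y)=\rho(\tau(y))$ are nondecreasing, so $s$ is Lipschitz with $0\le s'\le1$ almost everywhere. Hence $\chi'=\chi/s$ is locally Lipschitz on $(0,\infty)$, and $\chi''=\chi\,(1-s')/s^2\ge0$ almost everywhere.

For $M\le n\le N$ and $w\in(0,1]$, let

$$\Psi_n(w)=w\,\chi\Big(\frac{\ln(1/w)}{n}\Big),\qquad \Phi_n(w)=\Psi_n(\min\{w,\beta_n\}),$$

and let both functions vanish at 0. If $w=e^{-ny}$, the derivative of $\ln\Psi_n$ with respect to $y$ is $\tau(y)-n$. So $\Psi_n$ increases on $[0,\beta_n]$ and decreases on $[\beta_n,1]$. Therefore

$$\Phi_n\text{ is nondecreasing and }\ \Phi_n\ge\Psi_n.\tag{2}$$

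For $y\ge x(M)$ we have $\tau(y)=1/(y-\rho(M))$, so $\chi(y)=1+My-L(M)$. Also, integration by parts gives $\int_{x(N)}^{x(M)}\tau=L(M)-L(N)+I$. These two facts yield

$$\Phi_M(w)=\beta_M\,h(\min\{1,w/\beta_M\}),\qquad \Phi_N(\beta_N)=\beta_M\,e^{-I}.\tag{3}$$

In particular, $\Phi_M$ is concave.

Now we read the trials backwards. Let $P_n$ be the law of $S_n$. Define random rays by $J_N=H_N$ and

$$J_{n-1}=H_{n-1}\cap(J_n-X_n)\qquad(M<n\le N),$$

and put $W_n=P_n(J_n)$. The ray $J_n$ depends only on $X_{n+1},\dots,X_N$, and all of $A_n,\dots,A_N$ occur exactly when $S_n\in J_n$. So the probability to be bounded is $E[W_M]$. Because rays are nested,

$$W_{n-1}=\min\{\alpha_{n-1},V_n\},\qquad\text{where } V_n=P_{n-1}(J_n-X_n).$$

Since $\alpha_{n-1}\ge\beta_{n-1}$, it follows that $\Phi_{n-1}(W_{n-1})=\Phi_{n-1}(V_n)$. We will show that

$$E[\Phi_{n-1}(W_{n-1})\mid X_{n+1},\dots,X_N]\ \ge\ \Phi_n(W_n).\tag{4}$$

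Fix $X_{n+1},\dots,X_N$. We may assume $W_n>0$. Let $w=\min\{W_n,\beta_n\}$ and $f=(w/W_n)\,\mathbf 1[S_n\in J_n]$. This function is symmetric with mean $w$, and $V=E[f\mid X_n]=(w/W_n)V_n\le V_n$. Then

$$\begin{aligned}
E[\Phi_{n-1}(V_n)]\ &\ge\ E[\Psi_{n-1}(V)]\ =\ w\,E\Big[\frac Vw\,\chi\Big(\frac{\ln(1/V)}{n-1}\Big)\Big]\\
&\ge\ w\,\chi\Big(\frac{E[V\ln(1/V)]}{(n-1)\,w}\Big)\\
&\ge\ w\,\chi\Big(\frac{\ln(1/w)}{n}\Big)\ =\ \Phi_n(W_n).
\end{aligned}$$

The first inequality is (2), the second is Jensen's inequality for the probability measure with density $V/w$, and the third is Lemma 5. This proves (4).

By concavity, (4) and (3),

$$\Phi_M(E[W_M])\ \ge\ E[\Phi_M(W_M)]\ \ge\ \Phi_N(\alpha_N)\ =\ \beta_Me^{-I}.$$

That is, $h(\min\{1,E[W_M]/\beta_M\})\ge e^{-I}$. Finally, $y_0=e^{-I}/(2+2I)$ satisfies

$$h(y_0)=y_0\,(1+I+\ln(2+2I))\le e^{-I},$$

because $\ln(2u)\le u$ for $u>0$. As $h$ is strictly increasing, $E[W_M]\ge\beta_My_0$. ∎ (Theorem 3)

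**Proof of Theorem 4.** Fix $n\le N$ and put $Y_j=X_{n+1-j}$. Let $T$ be the least $j\in\{1,\dots,n-1\}$ such that

$$H_n-(Y_1+\dots+Y_j)\subseteq H_{n-j},$$

and let $T=n$ if there is none. This is a stopping time for $Y_1,\dots,Y_n$.

For $1\le j<T$ the reverse inclusion holds, so $A_{n-j}$ implies $A_n$. If $T<n$, then $A_n$ in turn implies $A_{n-T}$. Hence, when $T<n$, there is no error up to step $n$ exactly when there is none up to step $n-T$. When $T=n$, there is no error up to step $n$ exactly when $A_n$ fails. The event $\{T=j\}$ is independent of $X_1,\dots,X_{n-j}$, so

$$R(n)=\sum_{j=1}^{n-1}\Pr[T=j]\,R(n-j)+\Pr[\neg A_n,\ T=n]\,R(0).\tag{5}$$

Write $q=\Pr[A_n,\ T=n]$. By Lemma 6, $q\le h(\alpha_n)E[T]/n$. We prove both parts by induction on $n$.

For part (1), let $\Pi_n=\pi_1+\dots+\pi_n$. By the induction hypothesis and monotonicity, $R(n-j)\ge1-\Pi_n+j\pi_n$ for $1\le j\le n$. Then (5) gives

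$$R(n)=E[R(n-T)]-q\ \ge\ 1-\Pi_n+\pi_nE[T]-q\ \ge\ 1-\Pi_n.$$

For part (2), let $r_n=\prod_{m\le n}(1+\pi_m)^{-1}$. In the same way, $R(n-j)\ge r_{n-j}\ge r_n(1+j\pi_n)$ for $1\le j\le n$. Then (5) gives

$$R(n)\ \ge\ r_n\big(1+\pi_nE[T]-(1+n\pi_n)\,q\big)\ \ge\ r_n.$$

∎ (Theorem 4)

### 3.3 Special case: a constant error probability

**Corollary 7** *Let $0<\alpha<1$ and $L=\ln(1/\alpha)$.*

*(1) If $\alpha\le1/e$ and $\alpha_n\ge\alpha$ for $M\le n\le N$, then*

$$\Pr[A_M\cap\dots\cap A_N]\ \ge\ \frac{\alpha\,(M/N)^{L}}{2(1+L\ln(N/M))}.$$

*(2) If $\alpha_n\le\alpha$ for $M\le n\le N$, then $\Pr[A_M\cup\dots\cup A_N]\le h(\alpha)\ln(eN/M)$.*

*(3) If $\alpha_n\le\alpha$ for all $n\le N$, then $R(N)\ge(eN)^{-h(\alpha)/(1-h(\alpha))}$.*

**Proof.** Part (1) is Theorem 3 with $L$ constant. For (2), make $H_n$ empty for $n<M$ and use Theorem 4(1) with $\pi_n=h(\alpha)/\max\{n,M\}$. For (3), use Theorem 4(2) with $n\pi_n=h(\alpha)/(1-h(\alpha))$. ∎

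Part (1) implies that the long runs mentioned in [9] occur with probability 1.

**Theorem 8** *Let $0<\alpha\le1/e$ and $0<c<1/\ln(1/\alpha)$. Suppose that $\alpha_n\ge\alpha$ for all large $n$. Then, with probability 1, there are infinitely many $M$ such that $A_n$ occurs for every $n\in[M,\,M(\ln M)^c]$.*

**Proof.** For large $k$, let $M_k=(k!)^7$ and $N_k=\lfloor M_k(\ln M_k)^c\rfloor$, and let $B_k=A_{M_k}\cap\dots\cap A_{N_k}$. Since $\ln M_k\le7k\ln k$ and $c<1$, we have $N_k\le kM_k$. By Corollary 7(1), $\Pr[B_k]\ge k^{-c\ln(1/\alpha)-o(1)}$, so $\sum_k\Pr[B_k]=\infty$.

We bound the covariances by a crude form of the maximal correlation inequality of [6]. Let $j>k$. The first $M_j$ trials contain $j^6$ disjoint blocks of length $N_k$, and $B_j$ is invariant under permutations of these trials. The centered conditional probabilities of $B_j$ given the individual blocks have equal variances. They are projections of $\mathbf 1[B_j]$ onto mutually orthogonal subspaces, so each variance is at most $j^{-6}$.

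The event $B_k$ depends only on the first block. By Cauchy–Schwarz, the covariance of $\mathbf 1[B_k]$ and $\mathbf 1[B_j]$ is at most $j^{-3}$. Hence $Z_m=\sum_{k\le m}\mathbf 1[B_k]$ has variance at most $E[Z_m]+O(1)$. Since $E[Z_m]\to\infty$ and $Z_m$ is nondecreasing, Chebyshev's inequality gives $Z_m\to\infty$ almost surely. ∎ (Theorem 8)

## 4 An Anytime Estimator Algorithm

Take any sum-based one-shot estimator and any positive nonincreasing sequence $p_n$ with sum 1. Then $np_n\le1$, so the equation in Figure 1 has a unique solution.

```
procedure RepeatOneShot
  input δ;
  for n := 1, 2, ... do
    read X_n;
    let a_n in (0,1) solve  a_n ln(e/a_n) = n p_n δ/2;
    output [ l_n(a_n), u_n(a_n) ];
  end for
```

Figure 1: From a one-shot estimator to an anytime estimator

**Theorem 9** *Procedure* RepeatOneShot *is a correct anytime estimator.*

**Proof.** Apply Theorem 4(1) to the trials $g(X_i)$, with $\pi_n=p_n\delta/2$, once for each endpoint. ∎

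For a concrete choice, fix $\eta>0$ and let $G(t)=(\ln\ln(t+e^e))^{-\eta}$. This function is convex and decreases from 1 to 0, so we may take $p_n=G(n-1)-G(n)$. Then, as $n\to\infty$,

$$a_n\ \sim\ \frac{\eta\,\delta}{2\,\ln n\,(\ln\ln n)^{2+\eta}}.$$

In the notation of Section 2, the margin (1) can therefore be replaced by $\epsilon(n,a_n)$. The factor $\lambda$, the change of sample size, the additive term and the variance assumption all disappear.

For Bernoulli trials, the exact Clopper–Pearson intervals at levels $a_n$ are thus valid at all times. By Hoeffding's inequality they lie within $\sqrt{\ln(1/a_n)/(2n)}$ of the observed frequency. So for $\mu>0$ their relative margins tend to 0 almost surely, as [9] requires.

## 5 Optimality of the Bounds

The worst-case trials have such a heavy lower tail that the sum is governed by its most extreme term, a phenomenon studied by Darling [5]. An error then means that no outlier has appeared yet.

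Let $x_1\ge x_2\ge\dots>0$ tend to 0, and let $E_1,E_2,\dots$ be independent exponential variables with mean 1. Define

$$K_i=\#\{n:E_i<x_n\},\qquad X_i=-(K_i+1)!,\qquad H_n=(-(n+1)!,\ \infty).$$

If $E_i<x_n$ for some $i\le n$, then $K_i\ge n$ and $S_n\le-(n+1)!$. Otherwise $S_n\ge-n\cdot n!>-(n+1)!$. Thus

$$A_n=\{E_1,\dots,E_n\ge x_n\},\qquad \alpha_n=e^{-nx_n}.\tag{6}$$

Replacing $K_i$ by $\min\{K_i,N\}$ does not change $A_1,\dots,A_N$. So for a finite horizon the trials can be rescaled to lie in $[0,1]$.

**Theorem 10** *(1) For all $M,N,L$ as in Theorem 3, there are trials in $[0,1]$ and rays such that $\alpha_n=e^{-L(n)}$ for $M\le n\le N$ and*

$$\Pr[A_M\cap\dots\cap A_N]\ \le\ e^{L(M)/M}\,e^{-L(M)-I}.$$

*(2) For every $\alpha\in(0,1)$ there are trials and rays with $\alpha_n=\alpha$ for all $n$ and*

$$\Pr[A_M\cap\dots\cap A_N]\ \le\ \alpha\Big(\frac{M+1}{N+1}\Big)^{\ln(1/\alpha)}\qquad\text{for all }M\le N.$$

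*For these trials and any $c>1/\ln(1/\alpha)$, almost surely only finitely many of the runs in Theorem 8 occur.*

**Proof.** By (6), the run occurs exactly when $E_i\ge x_{\max\{i,M\}}$ for all $i\le N$. Its probability is

$$\exp\Big(-Mx_M-\sum_{n=M+1}^Nx_n\Big).$$

For (1), take $x_n=L(n)/n$ on $[M,N]$ and extend the sequence monotonically. Since $L(t)/t$ decreases, $I\le x_M+\sum_{n=M+1}^Nx_n$.

For (2), take $x_n=\ln(1/\alpha)/n$ and use $\sum_{n=M+1}^N1/n\ge\ln\frac{N+1}{M+1}$. For large $k$, a run on $[M,M(\ln M)^c]$ with $2^{k-1}<M\le2^k$ covers the interval $[2^k,\,2^{k-1}((k-1)\ln2)^c]$. A run on the latter has probability $O(k^{-c\ln(1/\alpha)})$, which is summable. The Borel–Cantelli lemma finishes the proof. ∎ (Theorem 10)

The same trials come close to making the first error as early as possible. Let $\theta(\alpha)$ be the supremum of

$$\limsup_{N\to\infty}\frac{\ln(1/R(N))}{\ln N}$$

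over all distributions and rays with $\alpha_n\le\alpha$ for every $n$.

**Theorem 11** *If $1-1/e\le\alpha<1$, then $\theta(\alpha)=\ln\frac1{1-\alpha}$. As $\alpha\to0$,*

$$\alpha\Big(\ln\frac1\alpha-1-o(1)\Big)\ \le\ \theta(\alpha)\ \le\ \alpha\Big(\ln\frac1\alpha+1+o(1)\Big).$$

**Proof.** The complement of $A_n$ says that $-S_n$ lies in a ray. So the first statement follows from Corollary 7(1) and Theorem 10(2), applied to the trials $-X_i$ at level $1-\alpha$. The upper bound in the second statement follows from Corollary 7(3).

For the lower bound, use (6) with $x_n=L/n$, where $L=\ln(1/\alpha)$. If $A_n$ fails, let $n-j+1$ be the last index $i\le n$ with $E_i<x_n$. Then $A_{n-j+1},\dots,A_n$ all fail. Hence

$$R(n)=\sum_{j=1}^ne^{-(j-1)L/n}\,(1-e^{-L/n})\,R(n-j).\tag{7}$$

The function $D(\gamma)=\int_0^1Le^{-Ls}(1-s)^{-\gamma}ds$ increases continuously from $1-\alpha$ to $\infty$ on $[0,1)$. Let $\gamma_0$ solve $D(\gamma_0)=1$, and fix $0<\gamma<\gamma_0$. By dominated convergence,

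$$\sum_{j=1}^ne^{-(j-1)L/n}(1-e^{-L/n})\Big(\frac{n+1}{n+1-j}\Big)^{\gamma}\ \longrightarrow\ D(\gamma)<1.$$

So induction in (7) gives $R(n)\le C(n+1)^{-\gamma}$, where $C$ is chosen to cover finitely many initial $n$. Thus $\theta(\alpha)\ge\gamma_0$.

It remains to estimate $\gamma_0$. Its defining equation reads

$$\int_0^1Le^{-Ls}\big((1-s)^{-\gamma_0}-1\big)\,ds=\alpha.$$

Since $(1-s)^{-\gamma}-1\ge\gamma s$, we get $\gamma_0=O(\alpha L)$. Uniformly for $0<\gamma\le1/2$, the binomial series gives

$$(1-s)^{-\gamma}-1=\gamma\Big(s+\frac{1+\gamma}2s^2+O\big(s^3(1-s)^{-1/2}\big)\Big).$$

Integrating, $\alpha=\gamma_0\,(L^{-1}+L^{-2}+O(L^{-3}))$, so $\gamma_0=\alpha\,(L-1+O(1/L))$. ∎ (Theorem 11)

Heavy tails are not needed to attain the leading constant of Theorem 4.

**Theorem 12** *Let the trials have mean $\mu$ and variance $0<\sigma^2<\infty$. For every $\lambda<1$ there are rays, a horizon $N$ and a sequence $\pi_n$ satisfying the hypotheses of Theorem 4(1), such that $\Pr[\exists n\le N:A_n]>\lambda\sum_{n\le N}\pi_n$.*

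**Proof.** Let $B$ be standard Brownian motion and $\varphi$ the standard normal density. Pickands' theorem [16], applied to the stationary process $e^{-u/2}B(e^u)$, states that for fixed $r>1$,

$$\Pr\Big[\max_{1\le t\le r}B(t)/\sqrt t>z\Big]\ \sim\ \tfrac12z\varphi(z)\ln r\qquad(z\to\infty).$$

With $\alpha=\Pr[B(1)>z]$, we also have $h(\alpha)\sim\frac12z\varphi(z)$. So we can fix an integer $r$, and then $z$, such that the probability above exceeds $\lambda\,h(\alpha)\ln(er)$.

Let $N=rM$. Take $H_n=(n\mu+z\sigma\sqrt n,\infty)$ for $M\le n\le N$, and $H_n=\emptyset$ for $n<M$. Let $\alpha^*=\max_{n\le N}\alpha_n$ and $\pi_n=h(\alpha^*)/\max\{n,M\}$, so that $\sum_{n\le N}\pi_n\le h(\alpha^*)\ln(er)$.

As $M\to\infty$, the central limit theorem gives $\alpha^*\to\alpha$. By Donsker's theorem, the lower limit of $\Pr[\exists n\le N:A_n]$ is at least the Brownian probability. Any large $M$ therefore works. ∎ (Theorem 12)

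In particular, even for Bernoulli trials, the right side of the equation in Figure 1 cannot be multiplied by a constant greater than 1 while keeping each endpoint's failure probability at most $\delta/2$ for all $\delta$ and all sequences $p_n$.

## 6 Future Work

Two gaps remain. First, Theorem 3 determines the exponent for runs but leaves the factor $2(1+I)$, and it is sharp only for error probabilities up to $1/e$. The case $\alpha=1/2$ is attractive. By Corollary 7(1) at level $1/e$, every random walk stays at or above its medians for $N$ steps with probability at least $1/(2eN\ln(eN))$. By Theorem 10, this probability can be $O(N^{-\ln2})$. We do not know the right exponent.

Second, Theorem 11 leaves a gap of about $2\alpha$ for small $\alpha$. We conjecture that $\theta(\alpha)=\gamma_0$ for all sufficiently small $\alpha$, so that the trials (6) are exactly extremal for both problems.

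It would also be useful to treat estimators that are not sum-based, beginning with those that use the sample variance.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 5.** Let $U_i=E[f\mid X_i]$. These are independent copies of $V$, each with mean $w$. Let $Q$ be the probability measure with density $f/w$. Under $Q$, all $U_i$ are almost surely positive. By Jensen's inequality and $f\le1$,

$$\frac nw\,E\Big[V\ln\frac Vw\Big]=E_Q\Big[\ln\prod_{i=1}^n\frac{U_i}w\Big]\le\ln E_Q\Big[\prod_{i=1}^n\frac{U_i}w\Big]\le\ln\Big(\frac1w\,E\Big[\prod_{i=1}^n\frac{U_i}w\Big]\Big)=\ln\frac1w.$$

Rearranging gives the claim. ∎ (Lemma 5)

**Proof of Lemma 6.** Let $\alpha=\Pr[A]$, and regard $A$ as a set of $n$-tuples. For $0\le j\le n$, define

$$f_j(y_1,\dots,y_j)=\Pr[(y_1,\dots,y_j,Y_{j+1},\dots,Y_n)\in A].$$

Each $f_j$ is symmetric. Evaluated along the trials, these functions form a martingale, which [11, 13] use to make a fixed-sample test sequential. Here we read this martingale in both directions.

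Extend $Y_1,Y_2,\dots$ to an infinite i.i.d. sequence. Run the rule $T$ on it, restarting on fresh trials each time it stops. Let $0=\sigma_0<\sigma_1<\dots$ be the restart times, and let $u_s$ be the probability that $s$ is one of them. If $\nu$ is the least $i$ with $\sigma_i\ge n$, then $E[\nu]=\sum_{s=0}^{n-1}u_s$. Wald's identity gives

$$E[T]\sum_{s=0}^{n-1}u_s=E[\sigma_\nu]\ \ge\ n.\tag{8}$$

Let $\sigma$ be the last restart time not exceeding $n-1$, and put

$$Z=f_{n-1-\sigma}(Y_{\sigma+1},\dots,Y_{n-1}).$$

We have $\sigma=s$ exactly when $s$ is a restart time and the copy of $T$ started there exceeds $n-1-s$. The first condition depends only on $Y_1,\dots,Y_s$, and the second only on $Y_{s+1},\dots,Y_{n-1}$. Also, since $T$ is a stopping time,

$$E\big[f_j(Y_1,\dots,Y_j)\,\mathbf 1[T>j]\big]=\Pr[A,\ T>j].$$

Therefore

$$E[Z]=\sum_{s=0}^{n-1}u_s\Pr[A,\ T>n-1-s]\ \ge\ \Pr[A,\ T=n]\sum_{s=0}^{n-1}u_s.\tag{9}$$

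On the other hand, by the symmetry of the $f_j$, the variable $Z$ is one of the terms of the sequence

$$f_j(Y_{n-1},Y_{n-2},\dots,Y_{n-j}),\qquad j=0,\dots,n-1.$$

This sequence is a martingale with values in $[0,1]$ and mean $\alpha$. By Doob's maximal inequality, its maximum exceeds $x$ with probability at most $\alpha/x$. Hence

$$E[Z]\ \le\ \int_0^1\min\{1,\alpha/x\}\,dx\ =\ h(\alpha).$$

Together with (8) and (9), this proves the lemma. ∎ (Lemma 6)
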